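\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Dmin}{\Delta_{\min}}

\title{Transductive Linear Bandits without a Global Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the transductive linear bandit problem, a learner takes noisy linear measurements from one set in order to find the best of $K$ items in another, with confidence $1-\delta$. The standard lower bound is $\psi^*\log(1/\delta)$. The upper bound of Fiez, Jain, Jamieson and Ratliff has two further factors: $\log(1/\Dmin)$ from the rounds of elimination, and $\log K$ from a union bound over all items. We introduce a covering cost $\Phi$ and give an algorithm with expected sample complexity $O(\Phi[\log(1/\delta)+(\log\log(16K/\Dmin))^4])$. For every partition of the suboptimal items into blocks $\cS_i$ we have $\Phi\le\sum_i\psi(\cS_i)\log(e|\cS_i|)$, where $\psi(\cS_i)$ is the value of $\psi^*$ for that block alone. The union bound is therefore paid only within the blocks of the best partition, which the algorithm does not know. Up to an additive $O(\psi^*\log\log(16/\Dmin))$, the same algorithm is also within a factor $O(\log\log K)$ of the static oracle with an optimally weighted union bound, and we prove that this factor cannot be improved. We assume bounded means and bounded noise variance.
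\end{abstract}

\section{Introduction}

An experimenter must often choose among items $\cZ\subset\R^d$ while being able to measure only the vectors in another set $\cX\subset\R^d$. Measuring $x$ returns $x^\top\theta^*$ plus noise, and the aim is to find $z_*=\arg\max_{z\in\cZ}z^\top\theta^*$. Fiez et al.~\cite{fiez} formulated this problem and proved a lower bound of order $\psi^*\log(1/\delta)$, where $\psi^*$ is the value of an optimal design problem. Their main theorem states that the algorithm RAGE finds $z_*$ with probability $1-\delta$ after
\begin{equation}\label{eq:rage}
O\Big(\psi^*\log\frac1{\Dmin}\,\log\frac{K\log(1/\Dmin)}{\delta}+d\log\frac1{\Dmin}\Big)
\end{equation}
measurements. Here $K=|\cZ|$ and $\Dmin$ is the smallest gap.

Even without the factor $\log(1/\Dmin)$, this bound charges $\psi^*\log K$ on every instance. That charge is sometimes necessary \cite{chen17}, but it can be too large for two different reasons.
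\begin{enumerate}[leftmargin=14pt,itemsep=0pt]
\item \emph{Most items are easy to reject.} When the items are exponentially many bundles of goods, most bundles are far from optimal and need very little of the error probability. A static design that knows $\theta^*$ can exploit this.
\item \emph{Hard items can be rejected gradually.} When many compounds are screened one at a time or in small pools, discarding half of them makes the next pass cheaper. Only an adaptive procedure can exploit this.
\end{enumerate}
This paper gives one complexity measure that reflects both effects for arbitrary $\cX$ and $\cZ$, and an algorithm that attains it up to doubly logarithmic factors.

\subsection{Contributions}
\begin{enumerate}[leftmargin=14pt,itemsep=0pt]
\item In Section~\ref{sec:problem} we define the covering cost $\Phi$ and the cost $U$ of the static oracle. Both lie between $\psi^*$ and $O(\psi^*\log K)$. We show that every algorithm needs $\Omega(U\log\log K)$ samples on some instances (Theorem~\ref{thm:lower}).
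\item Section~\ref{sec:alg} contains our main result, Theorem~\ref{thm:main}. It replaces the term $\psi^*\log(1/\Dmin)\log K$ of \eqref{eq:rage} by $\Phi$ times a power of an iterated logarithm. It also matches Theorem~\ref{thm:lower}.
\item Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:examples} gives instances on which we use fewer samples than the Gaussian width benchmark of \cite{peace}, and instances on which we improve the bounds of \cite{fiez,peace} by a polynomial factor.
\end{enumerate}

\subsection{Notation}
Let $\Delta(z)=(z_*-z)^\top\theta^*$, $\Dmin=\min_{z\ne z_*}\Delta(z)$ and $\ell=\log\log(16K/\Dmin)$. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

A \emph{design} is a vector $w\in\R_{\ge0}^{\cX}$. It has \emph{size} $|w|=\sum_xw_x$ and matrix $A(w)=\sum_xw_xxx^\top$. Put $\|y\|_w^2=y^\top A(w)^+y$ if $y$ is in the range of $A(w)$, and $\|y\|_w=\infty$ otherwise. For $y\ne0$, the precision
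\[
g_y(w):=\|y\|_w^{-2}=\min\{\xi^\top A(w)\xi: y^\top\xi=1\}
\]
is concave, nondecreasing, positively homogeneous and upper semicontinuous in $w$. Finally, $\rho$ is the least size of a design with $\|z-z'\|_w\le1$ for all $z,z'\in\cZ$. It does not depend on $\theta^*$.

\section{Transductive Linear Bandits Problem}\label{sec:problem}

The finite sets $\cX$ and $\cZ$ are known, $\cX$ spans $\R^d$, $K\ge2$, and $z_*$ is unique. At time $t$ the learner chooses $x_t\in\cX$ and observes $r_t=x_t^\top\theta^*+\eta_t$. Given the past and $x_t$, the noise has mean zero and variance at most one. This includes independent $1$-sub-Gaussian noise. We use the normalization
\begin{equation}\label{eq:norm}
\max_{x\in\cX}|x^\top\theta^*|\le1,\qquad \max_{z\in\cZ}\Delta(z)\le1,
\end{equation}
and discuss unbounded means after Theorem~\ref{thm:main}. The learner stops at a time $\tau$ and recommends an item.

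\begin{definition}
An algorithm is $\delta$-PAC on a set of parameters if, for each $\theta^*$ in the set with a unique best item, it stops and recommends $z_*$ with probability at least $1-\delta$.
\end{definition}

\subsection{Optimal allocations}

A design $w$ \emph{covers} $z$ if $\|z_*-z\|_w\le\Delta(z)$. Every design covers $z_*$. For $\cS\subseteq\cZ$, let $\psi(\cS)$ be the least size of a design that covers all of $\cS$. This set function is monotone and subadditive, and $\psi^*=\psi(\cZ)$.

\begin{theorem}[Fiez et al.~\cite{fiez}]\label{thm:fiez}
Under standard Gaussian noise, an algorithm that is $\delta$-PAC on $\R^d$ has $\E[\tau]\ge\psi^*\log(1/(2.4\delta))$.
\end{theorem}

\textbf{Static oracle allocation.} With Gaussian noise, least squares on a fixed design $w$ prefers $z$ to $z_*$ with probability at most $\exp(-\Delta(z)^2/(2\|z_*-z\|_w^2))$. An oracle that knows $\theta^*$ can optimize the sum of these terms, so we define
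\[
U=\min\Big\{|w|:\ \sum_{z\ne z_*}\exp\Big(-\frac{\Delta(z)^2}{2\|z_*-z\|_w^2}\Big)\le\frac12\Big\}.
\]
Rounding aside, the oracle reaches confidence $1-\delta$ with $U+2\psi^*\log(1/\delta)$ samples. The oracles of \cite{soare,fiez} allow every term the same error, which costs order $\psi^*\log K$. A learner cannot always match $U$.

\begin{theorem}\label{thm:lower}
There are problems $(\cX,\cZ)$ with arbitrarily large $K$, each with a finite set $\Theta$ of parameters satisfying \eqref{eq:norm}, with the following property. Under standard Gaussian noise, every algorithm that is $\frac14$-PAC on $\Theta$ has $\E[\tau]\ge U\log\log(16K)/C$ for some $\theta^*\in\Theta$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\textbf{Adaptive allocations.} An adaptive learner need not cover all items at once. It can cover the group that is cheapest per item, discard that group, and continue. When $k$ suboptimal items remain, the price per item is at most
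\[
\kappa_k=\max_{\cS\subseteq\cZ\setminus\{z_*\},\,|\cS|=k}\ \ \min_{\emptyset\ne\cT\subseteq\cS}\frac{\psi(\cT)}{|\cT|}.
\]
As in the analysis of greedy set cover \cite{chvatal}, we add these prices and define the \emph{covering cost}
\[
\Phi=\sum_{k=1}^{K-1}\kappa_k .
\]
The learner cannot run this greedy procedure, since $\psi(\cT)$ depends on $z_*$ and on the gaps.

\subsection{Review of Robust Estimation}

We avoid rounding by using the robust inverse propensity estimator of Camilleri et al.~\cite{rips}. Fix a design $w$ of size $b\ge1/2$ and a confidence parameter $\beta\ge1$. Draw $x\sim w/b$ and observe $r$. If $\|y\|_w<\infty$, then $b\,y^\top A(w)^+x\,r$ has mean $y^\top\theta^*$ and second moment at most $2b\|y\|_w^2$. By Chebyshev's inequality, an average of $\lceil16\cdot480^2b\rceil$ such terms errs by more than $\|y\|_w/480$ with probability at most $1/8$. The median of $n=2\lceil2\beta\rceil+1$ averages does so with probability at most $2^n8^{-n/2}\le e^{-\beta}$.

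Let $u(y)$ be this median plus $\|y\|_w/480$. The same $O(b\beta)$ samples serve all $y$, and for each fixed $y$ with $\|y\|_w<\infty$,
\begin{equation}\label{eq:acc}
0\le u(y)-y^\top\theta^*\le\|y\|_w/240\qquad\text{with probability at least }1-e^{-\beta}.
\end{equation}
We call $y$ \emph{accurate} if these two inequalities hold. Under any fixed distribution on such $y$, Markov's inequality shows that the inaccurate vectors have mass at most $0.01$, except with probability $100e^{-\beta}$.

\subsection{Fair Designs}

Let $p$ be a finitely supported distribution on $\R^d$. A \emph{fair design of size $b$ for $p$} maximizes the concave function $\sum_{y\ne0}p(y)\log g_y(w)$ over $|w|=b$. This is the product-of-variances criterion of optimal design \cite{dette}, also known as proportional fairness \cite{kelly}. It competes with every other design on most directions, whatever their scales.

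\begin{lemma}\label{lem:fair}
If $w$ is a fair design for $p$, $|v|\le|w|$ and $a>0$, then $p\{y:\|y\|_w>a\|y\|_v\}\le a^{-2}$.
\end{lemma}
\begin{proof}
The uniform design has a finite objective value, so $g_y(w)>0$ for all nonzero $y$ in the support. By monotonicity, $w$ is at least as good as $(1-t)w+tv$. Concavity of $g_y$ then gives $\sum_{y\ne0}p(y)\log(1-t+t\,g_y(v)/g_y(w))\le0$ for $t\in[0,1)$. Differentiating at $t=0$ gives $\sum_{y\ne0}p(y)g_y(v)/g_y(w)\le1$. Now apply Markov's inequality.
\end{proof}

\section{Sequential Covering for Transductive Linear Bandits}\label{sec:alg}

Algorithm 1 runs in epochs with doubling budgets. In each epoch, two searches propose short lists of candidates on the assumption that the budget suffices. Each candidate then faces a test that is valid at any budget. This separation of search from verification follows \cite{karnin16,chen17}. Every call below uses fresh samples.

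\textbf{Two elementary steps.} Let $q$ be a distribution on items. Both steps use $O(b\beta)$ samples and concern only the support of $q$.
\begin{itemize}[leftmargin=12pt,itemsep=2pt]
\item \textsc{Compare}$(q,c,b,\beta)$. Take a fair design of size $b$ for the law of $z-c$ with $z\sim q$. Return the values $u(z-c)$.
\item \textsc{Rank}$(q,b,\beta)$. Take a fair design $w$ of size $b$ for the law of $z-z'$, with $z,z'\sim q$ independent. Among closed $\|\cdot\|_w$-balls that are centered in the support and have mass at least $0.6$, choose one of least radius, with center $o$. \emph{Mark} the items with $u(z-o)\le t$, where $t$ is the least value that makes the marked mass at least $1/4$.
\end{itemize}

\textbf{Competing with the oracle.} The first search uses multiplicative weights \cite{lw} to pass from $k$ items to $\sqrt k$. In \emph{search mode}, the marking rule is \textsc{Rank}$(q,b,40)$. In \emph{test mode for $c$}, it calls \textsc{Compare}$(q,c,b,40)$ and marks the items with $u(z-c)<0$.
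\begin{itemize}[leftmargin=12pt,itemsep=2pt]
\item \textsc{Reweight}$(\cA,m,b,n)$. Give each item of $\cA$ weight one, and repeat the following $n$ times. Let $\cH$ be the $200m$ heaviest items, or all items if there are fewer. If $\cH$ has less than half of the weight, apply the marking rule with $q$ proportional to the weights on $\cA\setminus\cH$. Then halve the weights of $\cH$ and of any items just marked. At the end, discard the items marked at least $n/20$ times. Return the rest, or abort if more than $2000m$ remain.
\item \textsc{Shrink}$(N,D)$. Set $\cA\gets\cZ$ and $k\gets K$. While $\log k>D$, set
\[
\cA\gets\textsc{Reweight}\Big(\cA,\ \lceil k^{1/4}\rceil,\ \frac N{\log K}+\frac N{\log k\,\log\log K},\ \lceil100\log k\rceil\Big),\qquad k\gets\sqrt k .
\]
Return \textsc{Reweight}$(\cA,1,N/D,\lceil100D\rceil)$.
\item \textsc{Test}$(c,N,D)$. Run \textsc{Shrink}$(N,D)$ in test mode for $c$. For each returned $z\ne c$, call \textsc{Compare}$(q,c,N/D,D)$ with $q$ the point mass at $z$. Accept if all these calls give $u(z-c)<0$.
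\end{itemize}
If \textsc{Reweight} aborts, the enclosing search returns an empty list, or the enclosing test rejects.

\textbf{Competing with the covering cost.} Repeatedly removing a constant fraction of the items requires budgets that add up to $O(\Phi)$. The individual budgets are unknown and can vary sharply, and an underfunded step can lose $z_*$ without any visible sign. However, if the total is split evenly, only a small fraction of the steps is underfunded. This is enough for \textsc{Scout} to find an item $c$ about as good as the $\sqrt n$-th best of $n$. Comparisons with $c$ do reveal whether their budget sufficed. Since many items may tie with $c$, \textsc{Filter} removes those that fail to beat $c$ by a margin $\epsilon$, and \textsc{Descend} finds a safe margin by bisection. Below, $B\ge\log K$ is a guess for $\Phi$, and $L\ge\log\log(16K)$ is a guess for $\ell$.
\begin{itemize}[leftmargin=12pt,itemsep=2pt]
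\item \textsc{Scout}$(\cA;B,\beta)$. Put $n=|\cA|$ and $\cA_0=\cA$. For $j=0,1,\dots$, as long as $|\cA_j|>n^{1/4}$, call \textsc{Rank}$(\mathrm{Unif}(\cA_j),16000B/\log n,\beta)$. Form $\cA_{j+1}$ by deleting a uniformly random half of the marked items, rounded up. Finally choose one executed round $j$ uniformly, and return a uniform element of $\cA_j$.
\item \textsc{Filter}$(\cA,c,\epsilon,m;B,\beta)$. While $|\cA|>m$, perform a \emph{halving}: call \textsc{Compare}$(\mathrm{Unif}(\cA),c,b,\beta)$ with $b=2^jB/\log K$, $j=0,1,\dots$, until one call gives $u(z-c)<\epsilon$ on at least half of $\cA$, and delete those items. Return $\cA$. Abort before any call that would bring the sum of all budgets $b$ above $2\cdot10^5B$.
\item \textsc{Descend}$(B,L)$. Put $\cA=\cZ$, $\beta=2L+30$, $R=\lceil600\log(100L)\rceil$, $J=\lceil3e^L\rceil$ and $\epsilon_j=(2/3)^j$. While $|\cA|>(11R)^4$, replace $\cA$ by the union of the outputs of $R$ independent \emph{trials}. A trial has three steps.
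\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Set $c\gets\textsc{Scout}(\cA;B,\beta)$, $j_-\gets-1$ and $j_+\gets J+1$.
\item While $j_+-j_->1$, put $j=\lfloor(j_-+j_+)/2\rfloor$ and run \textsc{Filter}$(\cA,c,\epsilon_j,10\sqrt{|\cA|};B,\beta)$ on a copy of $\cA$. Set $j_+\gets j$ if it aborts, and $j_-\gets j$ otherwise.
\item Output $c$ together with the set returned at index $j_-$, if there is one.
\end{enumerate}
Finally return \textsc{Reweight}$(\cA,1,B,\lceil400\log(11R)\rceil)$, run in search mode.
\end{itemize}

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 1}: \textsc{Cover}$(\cX,\cZ,\delta)$
\smallskip\hrule\smallskip
\textbf{for} $i=1,2,\dots$ \textbf{do}\\
\hspace*{1em}$N\gets2^i\max\{\rho,\log K\}$,\quad $D\gets40+\log(i^2/\delta)$,\quad $L\gets\max\{D^{1/4},\log\log(16K)\}$\\
\hspace*{1em}\textbf{if} $N\ge D$ \textbf{then for each} $c$ returned by \textsc{Shrink}$(N,D)$ in search mode\\
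\hspace*{3em}\textbf{if} \textsc{Test}$(c,N,D)$ accepts, stop and recommend $c$\\
\hspace*{1em}\textbf{while} $B:=N/L^4\ge\log K$ \textbf{do}\\
\hspace*{2em}\textbf{for each} $c$ returned by \textsc{Descend}$(B,L)$\\
\hspace*{3em}\textbf{if} \textsc{Filter}$(\cZ\setminus\{c\},c,0,0;B,D+2L)$ does not abort, stop and recommend $c$\\
\hspace*{2em}$L\gets2L$
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$, Algorithm 1 is $\delta$-PAC on the parameters satisfying \eqref{eq:norm}, and
\begin{equation}\label{eq:mainPhi}
\E[\tau]\le C\,\Phi\,\big(\log(1/\delta)+\ell^4\big),\qquad\text{where }\ell=\log\log(16K/\Dmin).
\end{equation}
Moreover, with probability at least $1-\delta$ it recommends $z_*$ and
\begin{equation}\label{eq:mainU}
\tau\le C\psi^*\log\frac{\log(16/\Dmin)}{\delta}+C\min\big\{U\log\log(16K),\ \psi^*\log K\big\}.
\end{equation}
The right side of \eqref{eq:mainU} also bounds $\E[\tau]$.
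\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound \eqref{eq:mainU} ensures that we never lose to \eqref{eq:rage} by more than a constant, and Theorem~\ref{thm:lower} shows that its factor $\log\log(16K)$ is optimal.

Unbounded means can be handled by a pilot experiment. For $1$-sub-Gaussian noise, $O(d\log(2|\cX|/\delta))$ samples from a rounded $G$-optimal design give $\theta_0$ with $\max_x|x^\top(\theta^*-\theta_0)|\le1$, with probability $1-\delta$. Applying the estimator to the residuals $r-x^\top\theta_0$ and adding back $y^\top\theta_0$ restores \eqref{eq:acc}. The resulting algorithm is $2\delta$-PAC on $\R^d$. The only other use of bounded means is to get $\psi^*\ge1$ and $U,\Phi\ge\log K$. So, given a successful pilot and gaps at most one, both bounds hold after adding $1$ to $\psi^*$ and $\log K$ to $U$ and $\Phi$.

\subsection{Interpreting the sample complexity}

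\begin{lemma}\label{lem:interp}
For every partition of $\cZ\setminus\{z_*\}$ into nonempty blocks $\cS_1,\dots,\cS_m$,
\[
\max\{\psi^*,\log K\}\le\Phi\le\sum_{i=1}^m\psi(\cS_i)\log(e|\cS_i|).
\]
In addition, $\psi^*\ge1$, $\max\{\psi^*,\log K\}\le U\le2\psi^*\log(2K)$, and $\Phi\le CU\log\log(16K)$.
\end{lemma}

The proof is in Appendix~\ref{app:interp}. Each partition gives a guarantee, and \eqref{eq:mainPhi} achieves all of them at once. A single block gives $\Phi\le\psi^*\log(eK)$. Grouping the items by dyadic gap gives a sum over scales like that of RAGE, with $\log K$ replaced by the logarithm of the number of items at each scale. Singletons give $\Phi\le\sum_z\psi(\{z\})$, with no union bound at all. When $\cZ\subseteq\cX$, this last sum is at most $4H$, where $H=\sum_{z\ne z_*}\Delta(z)^{-2}$.

Some doubly logarithmic factor in \eqref{eq:mainPhi} is unavoidable, because there are multi-armed instances that require $\Omega(H\log\log K)$ samples at constant confidence \cite{chenli}. Also, Theorem~\ref{thm:lower} and Lemma~\ref{lem:interp} give instances that require $\Omega(\Phi)$ samples although $U$ is smaller than that requirement by an unbounded factor.

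\section{Related Work}\label{sec:related}

For multi-armed bandits, the factor $\log K$ was removed by median elimination \cite{evendar} and, for gap-dependent bounds, by \cite{karnin13,chenli}. The remaining doubly logarithmic terms are described by the gap-entropy conjecture, which was recently resolved \cite{aronow,yao}. In that special case these results are sharper than ours. \textsc{Filter} is a relative of the elimination procedure in \cite{chenli}. For linear models, the closest works are the following.

\begin{itemize}[leftmargin=12pt,itemsep=2pt]
\item Chen et al.~\cite{chen17} treat combinatorial bandits. They obtain expected sample complexity of order $\psi^*\log(1/\delta)+\psi^*\log(1/\Dmin)(\log K+\log\log(1/\Dmin))$, and show that $\psi^*\log K$ is necessary in the worst case.

\item Katz-Samuels et al.~\cite{peace} replace the union bound by the squared Gaussian width
\[
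\gamma^*=\inf_{|w|=1}\Big(\E_{\eta\sim\mathcal N(0,I)}\max_{z\ne z_*}\frac{(z_*-z)^\top A(w)^{-1/2}\eta}{\Delta(z)}\Big)^2 .
\]
Their algorithm Peace pays $\gamma^*+\psi^*\log(1/\delta)+d$ for each of a number of rounds that can be of order $\log(1/\Dmin)$. The width describes a static design, so it captures the first effect in the introduction but not the second. It also captures correlations between nearly identical items, which $\Phi$ does not. Thus neither guarantee implies the other, and interleaving the two algorithms gives the better one.

\item Maiti et al.~\cite{maiti} extend median elimination to find an $\varepsilon$-good arm with $O(d\varepsilon^{-2}\log(\max\{1,K/d\}/\delta))$ samples when $\cX=\cZ$. They also construct a set on which adaptivity gives a polynomial gain. Their bounds are worst-case over $\theta^*$, whereas ours depend on the instance.

\item Degenne et al.~\cite{degenne} and Jedra and Prouti\`ere \cite{jedra} attain the exact constant as $\delta\to0$. Their stopping thresholds contain a term linear in $d$, which matters at moderate confidence.
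\end{itemize}

\section{Examples}\label{sec:examples}

We compare the bounds analytically, at a fixed small $\delta$ and with Gaussian noise.

\textbf{Pooled measurements.} Let $\cZ=\{e_1,\dots,e_K\}$ with $K\ge8$, and let $\cX$ consist of the vectors in $\{0,\pm1\}^K$ with at most $s$ nonzero entries. Take $\theta^*=\Delta e_1$. Any $k$ suboptimal items are covered by a design of size $2\Delta^{-2}\max\{1,(k+1)/s\}$, which uses uniform supports and signs on their coordinates and the first. Hence $\kappa_k\le2\Delta^{-2}(1/k+2/s)$ and
\[
\Phi=O\big((K/s+\log K)/\Delta^2\big).
\]
This order is necessary for every $s$. Indeed, $|w|=1$ implies $\operatorname{tr}A(w)\le s$. So at least half of the indices $i$ satisfy $\|e_i-e_j\|_w^2\ge1/A(w)_{ii}\ge K/(2s)$ for all $j\ne i$, which gives $\psi^*\ge K/(2s\Delta^2)$. Each sample has divergence at most $\Delta^2/2$ from pure noise, so Fano's inequality forces $\Omega(\Delta^{-2}\log K)$ samples for some position of the best item.

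The same separation and Sudakov's inequality give $\gamma^*=\Omega(K\log K/(s\Delta^2))$. For $s\le K/\log K$, the bound \eqref{eq:mainPhi} is therefore smaller than both $\gamma^*$ and $\psi^*\log K$ by a factor $\Omega(\log K/\ell^4)$.

\textbf{Many items and many scales.} Let $d=2n$, $\cX=\{\pm1\}^d$ and $\theta^*=(1,\dots,1)/d$. The items are $-\sum_{i\in I}e_i$ for $I\subseteq\{1,\dots,n\}$, and $-2^{-t}e_{n+t}$ for $1\le t\le n$. The best item is $0$. Every design has $A(w)_{ii}=|w|$, and the uniform one has $A(w)=|w|I_d$, so $\psi^*=d^2$. At size $2d^2\log(8n)$, the sum that defines $U$ is $(1+\frac1{8n})^n-1+\frac18<\frac12$. Thus \eqref{eq:mainU} gives $O(d^2\log^2d)$ samples. Here $\log K$ and $\log(1/\Dmin)$ are both of order $d$. The bound of RAGE is of order $d^4$, while the bound of Peace and $\psi^*\log K$ are both $\Omega(d^3)$.

\section{Conclusion}

We have shown that the global union bound in transductive linear bandits can be replaced by a covering cost, and that the optimal overhead relative to $U$ is of order $\log\log K$, up to the first term of \eqref{eq:mainU}. Several questions remain. We do not know the best exponent of $\ell$ in \eqref{eq:mainPhi}, or whether $\Phi\log(1/\delta)$ there can be lowered to $\psi^*\log(1/\delta)$. The cost $\Phi$ is not a lower bound on every instance, and it would be useful to combine it with the Gaussian width in a single measure. Finally, our constants are large and the algorithm enumerates $\cZ$, so a practical version needs further work.

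\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first analyze the two elementary steps, then each search with its test, and finally sum over epochs. Every probability concerning a call is conditional on the history before that call. We use the following facts about partial covers, which are proved in Appendix~\ref{app:interp}. For $1\le n\le K$, put $\phi(n)=n\kappa_{\lceil n/100\rceil}$.

\begin{lemma}\label{lem:cover}
(i) Every set of $n$ items has a subset $\cT$ with $|\cT|\ge0.99n$ and $\psi(\cT)\le\phi(n)$.

(ii) If positive integers $n_j\le K$ satisfy $n_{j+1}\le7n_j/8$, then $\sum_j\phi(n_j)\le800\Phi$.

(iii) For each integer $m\ge1$, some design of size $U/(2\log(2m))$ leaves fewer than $m$ items uncovered.
\end{lemma}

\subsection{The elementary steps}

\begin{lemma}\label{lem:compare}
Suppose that $q(\cT)\ge0.99$ and $\psi(\cT\cup\{c\})\le b$. With probability at least $1-100e^{-\beta}$, \textsc{Compare}$(q,c,b,\beta)$ gives
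\[
u(z-c)\le\tfrac{25}{24}\Delta(c)-\tfrac{23}{24}\Delta(z)
\]
on a set of $q$-mass at least $0.97$.
\end{lemma}
\begin{proof}
Let $v$ cover $\cT\cup\{c\}$, with $|v|\le b$. Then $\|z-c\|_v\le\Delta(z)+\Delta(c)$ on $\cT$. By Lemma~\ref{lem:fair}, $\|z-c\|_w\le10(\Delta(z)+\Delta(c))$ on a set of mass at least $0.98$. Remove the inaccurate mass and apply \eqref{eq:acc}, using $(z-c)^\top\theta^*=\Delta(c)-\Delta(z)$.
\end{proof}

Let $M(q)$ be the least $M$ with $q\{z:\Delta(z)\le M\}\ge0.7$.

\begin{lemma}\label{lem:rank}
Suppose that $q(\cT)\ge0.99$ and $\psi(\cT)\le b$. Then \textsc{Rank}$(q,b,\beta)$ marks any fixed item $z_0$ with $\Delta(z_0)<M(q)/2$ with probability at most $101e^{-\beta}$.
\end{lemma}
\begin{proof}
Write $M=M(q)$, and let $v$ cover $\cT$, with $|v|\le b$. Call a pair bad if $\|z-z'\|_w>20\|z-z'\|_v$. By Lemma~\ref{lem:fair}, bad pairs have product mass at most $1/400$. The set $\cT\cap\{\Delta\le M\}$ has mass at least $0.69$, so it contains a support point $o'$ whose bad partners have mass at most $0.01$. Hence there is a set $\cT'$ of mass at least $0.98$ on which
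\[
\|z-o'\|_w\le20(\Delta(z)+M).
\]
In particular, the ball of radius $40M$ about $o'$ has mass at least $0.68$. The ball chosen by \textsc{Rank} therefore has radius at most $40M$. The two balls intersect, so $\|o-o'\|_w\le80M$.

The set $\cT'\cap\{\Delta\ge M\}$ has mass at least $0.28$, and on it $\|z-o\|_w\le120\Delta(z)$. If $z$ is in this set and $z-o$ is accurate, then $u(z-o)\le\Delta(o)-\Delta(z)/2\le\Delta(o)-M/2$. Except with probability $100e^{-\beta}$, such items have mass at least $0.27$, and then $t\le\Delta(o)-M/2$. Except with probability $e^{-\beta}$, we also have $u(z_0-o)\ge\Delta(o)-\Delta(z_0)>\Delta(o)-M/2$. In that case $z_0$ is not marked.
\end{proof}

\subsection{The first search}

\begin{lemma}\label{lem:reweight}
Consider \textsc{Reweight}$(\cA,m,b,n)$ with $z_*\in\cA$.

(i) In test mode for any $c$, it discards $z_*$ with probability at most $e^{-n}$.

(ii) Suppose that $n\ge100\log|\cA|$ and that a design of size $b$ leaves at most $m$ items uncovered. In search mode, and in test mode for $z_*$, it returns a set containing $z_*$ with probability at least $1-2e^{-n}$.
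\end{lemma}
\begin{proof}
Suppose that each of $n$ successive events has conditional probability at most $101e^{-40}$. The probability that at least $n/20$ of them occur is at most
\begin{equation}\label{eq:binom}
2^n(101e^{-40})^{n/20}\le e^{-n}.
\end{equation}
In test mode, $z_*$ is marked only if $z_*-c$ is inaccurate. So (i) follows from \eqref{eq:acc} and \eqref{eq:binom}.

For (ii), consider a round in which the marking rule is used, and let $W$ be the total weight. Items outside $\cH$ have weight at most $W/(400m)$ each, and more than $W/2$ together. Thus $q(z)\le1/(200m)$ for all $z$. It follows that the covered items have mass at least $0.99$, and that $M(q)>0$. In search mode, Lemma~\ref{lem:rank} and \eqref{eq:binom} now show that $z_*$ is discarded with probability at most $e^{-n}$. In test mode this is (i).

It remains to rule out an abort. The total weight is multiplied by at most $7/8$ in any round in which $\cH$ has at least half of the weight, or the marked mass is at least $1/4$. In search mode every round is of this kind. In test mode for $z_*$, Lemma~\ref{lem:compare} and \eqref{eq:binom} show that at least $0.9n$ rounds are, except with probability $e^{-n}$. The final total weight is then at most $|\cA|(7/8)^{0.9n}$, so every item has been halved at least
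\[
0.9n\log_2(8/7)-\log_2|\cA|\ge0.15n
\]
times. An item that is kept must have belonged to $\cH$ in at least $0.1n$ rounds. There are at most $200mn/(0.1n)=2000m$ such items.
\end{proof}

\begin{lemma}\label{lem:shrink}
Let $D\ge40$ and $N\ge\max\{D,\log K\}$. Then \textsc{Shrink}$(N,D)$ and \textsc{Test}$(c,N,D)$ use $O(N)$ samples, and \textsc{Test} accepts a given $c\ne z_*$ with probability at most $2e^{-D}$. Suppose also that
\begin{equation}\label{eq:enough}
N\ge\psi^*D\qquad\text{and}\qquad N\ge\min\{2U\log\log(16K),\ \psi^*\log K\}.
\end{equation}
Then, with probability at least $1-10^6e^{-D}$, \textsc{Shrink} in search mode lists $z_*$ and \textsc{Test} accepts $z_*$.
\end{lemma}
\begin{proof}
If the loop is entered, it has at most $\log_2\log K$ iterations, and its values of $\log k$ sum to at most $2\log K$. This gives the sample bound. The numbers $n$ of rounds in the calls of \textsc{Reweight} satisfy $\sum2e^{-n}\le6e^{-100D}\le e^{-D}$.

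If $c\ne z_*$ is accepted, then either some call discarded $z_*$, or the final comparison of $z_*$ with $c$ was inaccurate. By Lemma~\ref{lem:reweight}(i) and \eqref{eq:acc}, this has probability at most $2e^{-D}$.

Now assume \eqref{eq:enough}. Since $2000\lceil k^{1/4}\rceil\le\sqrt k$ when $\log k>40$, the loop maintains $|\cA|\le k$. Each budget in the loop is at least $\psi^*$ or at least $2U/\log k$. In both cases, using Lemma~\ref{lem:cover}(iii) in the second, it suffices to cover all but $\lceil k^{1/4}\rceil$ items. The last call has budget $N/D\ge\psi^*$. So Lemma~\ref{lem:reweight}(ii) applies to every call, and each of the two runs of \textsc{Shrink} fails with probability at most $e^{-D}$. By Lemma~\ref{lem:compare}, each of the at most $2000$ final comparisons fails with probability at most $100e^{-D}$.
\end{proof}

\subsection{The second search}

Let $\cA$ have $n\ge2$ items, and let $\Delta_\cA$ be the $\lceil\sqrt n\rceil$-th smallest of their gaps. Call $c\in\cA$ a \emph{witness} for $\cA$ if
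\[
\Delta(c)\le2\Delta_\cA\qquad\text{and}\qquad\psi(\{c\})\le16000B/\log n .
\]
The second condition is needed because \textsc{Filter} pays to cover $c$ in every halving.

\begin{lemma}\label{lem:scout}
Let $n\ge10^{17}$ and $\beta\ge\log\log K+30$. Then \textsc{Scout}$(\cA;B,\beta)$ uses $O(B\beta)$ samples. If $B\ge\Phi$, it returns a witness with probability at least $1/300$.
\end{lemma}
\begin{proof}
We always have $|\cA_{j+1}|\le7|\cA_j|/8$. So there are at most $6\log n$ rounds, which gives the sample bound. Put $b=16000B/\log n$, and classify round $j$ as follows. It is \emph{hard} if $\phi(|\cA_j|)>b$. Otherwise it is \emph{useful} if $M(\mathrm{Unif}(\cA_j))\le2\Delta_\cA$, and \emph{safe} if not. By Lemma~\ref{lem:cover}(ii), at most $800\Phi/b\le0.05\log n$ rounds are hard. In a useful round, Lemma~\ref{lem:cover}(i) shows that at least a fraction $0.69$ of $\cA_j$ consists of witnesses. We show that many rounds are useful.

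Let $\cG$ consist of $\lceil\sqrt n\rceil$ items of $\cA$ with the smallest gaps, and put $G_j=|\cG\cap\cA_j|$. Then $G_0\ge\sqrt n$, and $G_j\le n^{1/4}$ at the end. Consider the rounds that start with $G_j>n^{1/4}$.

In a safe round, Lemmas~\ref{lem:cover}(i) and~\ref{lem:rank} show that each member of $\cG\cap\cA_j$ is marked with probability at most $101e^{-\beta}$. By Markov's inequality, $G_{j+1}\ge0.99G_j$ except with probability $10100e^{-\beta}$.

In any round, given the marked set, the number of deleted members of $\cG$ is hypergeometric. Its mean is at most $(G_j+1)/2$ and its variance is at most $G_j/4$. By Chebyshev's inequality, $G_{j+1}\ge G_j/4$ except with probability $16/G_j$.

The total probability of these exceptions is at most $6\log n\,(10100e^{-\beta}+16n^{-1/4})\le1/2$. If none occurs, the number $h$ of hard or useful rounds satisfies
\[
n^{1/4}\ge\sqrt n\cdot0.99^{6\log n}\cdot4^{-h}.
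\]
Thus $h\ge0.12\log n$. At least $0.06\log n$ rounds are then useful, which is at least one round in a hundred. The probability of returning a witness is at least $\frac12\cdot\frac1{100}\cdot0.69\ge\frac1{300}$.
\end{proof}

\begin{lemma}\label{lem:filter}
\textsc{Filter}$(\cA,c,\epsilon,m;B,\beta)$ uses $O(B\beta)$ samples. Put $\alpha=2\cdot10^5e^{-\beta}\log K$.

(i) If $\epsilon\le\Delta(c)$, it deletes $z_*$ with probability at most $\alpha$.

(ii) If $B\ge\Phi$, it aborts with probability at most $100\alpha$ in each of these cases:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $c=z_*\notin\cA$ and $\epsilon=m=0$;
\item $c$ is a witness for $\cA$, $m=10\sqrt{|\cA|}$, and $\epsilon\ge\frac23\Delta(c)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cap on the budgets gives the sample bound and allows at most $2\cdot10^5\log K$ calls. If $z_*-c$ is accurate, then $u(z_*-c)\ge\Delta(c)$. This proves (i).

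For (ii), let $n$ be the initial size of $\cA$. Consider a call with $n'$ remaining items and $b\ge\phi(n')+\psi(\{c\})$. By Lemma~\ref{lem:cover}(i) and subadditivity, Lemma~\ref{lem:compare} applies. Except with probability $100\alpha$, its conclusion holds in all such calls, and we assume that it does.

In case (a), a fraction $0.97$ of the items then has $u(z-c)<0$. In case (b), fewer than $\sqrt n<n'/10$ items have a gap below $\Delta_\cA$, and the others have $\Delta(z)\ge\Delta(c)/2$. So a fraction $0.87$ has $u(z-c)\le\frac{27}{48}\Delta(c)<\epsilon$. In both cases the call ends the current halving.

The budgets of one halving therefore sum to at most $B/\log K+4\phi(n')+4\psi(\{c\})$. There are at most $1+\log_2n$ halvings. This is at most $3\log K$, and at most $3\log n$ in case (b). In case (a), $\psi(\{c\})=0$. By Lemma~\ref{lem:cover}(ii), the budgets requested total at most
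\[
3B+3200\Phi+12\cdot16000B<2\cdot10^5B,
\]
so there is no abort.
\end{proof}

\begin{lemma}\label{lem:descend}
\textsc{Descend}$(B,L)$ uses $O(BL^3\log(100L))$ samples and returns at most $2000$ items. If $B\ge\Phi$ and $L\ge\ell$, these include $z_*$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
Each iteration starts with $n>(11R)^4>10^{17}$ items and ends with at most $R(10\sqrt n+1)\le n^{3/4}$. So there are at most $5L$ iterations. A trial calls \textsc{Scout} once and \textsc{Filter} at most $\lceil\log_2(J+2)\rceil\le5L$ times, at a cost of $O(BL)$ per call. The last step costs $O(B\log R)$. This proves the first claim.

Suppose that $B\ge\Phi$, $L\ge\ell$ and $z_*\in\cA$, and consider a trial in which $c$ is a witness. If $c=z_*$, the output contains $z_*$. Otherwise
\[
\epsilon_J\le\exp(-e^L)\le\Dmin\le\Delta(c)\le1=\epsilon_0 .
\]
By Lemma~\ref{lem:filter}, two things hold except with probability $5L\cdot101\alpha\le1/2$. No call with $\epsilon_j\ge\frac23\Delta(c)$ aborts, and no call with $\epsilon_j\le\Delta(c)$ deletes $z_*$. In particular, a call at index $0$ does not abort, so the bisection ends with $j_-\ge0$. Either $j_-=J$, or the call at $j_-+1$ aborted and hence $\epsilon_{j_-+1}<\frac23\Delta(c)$. In both cases $\epsilon_{j_-}\le\Delta(c)$, so the output contains $z_*$.

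Together with Lemma~\ref{lem:scout}, this shows that each trial keeps $z_*$ with probability at least $1/600$. An iteration loses $z_*$ with probability at most $e^{-R/600}\le1/(100L)$, and the whole loop with probability at most $0.05$. Since $B\ge\psi^*$, Lemma~\ref{lem:reweight}(ii) applies to the last step.
\end{proof}

\subsection{Summing over epochs}

Write $N_i$ and $D_i$ for the parameters of epoch $i$.

\textbf{Errors.} Every list has at most $2000$ candidates. By Lemma~\ref{lem:shrink}, \textsc{Test} accepts a wrong one with probability at most $2e^{-D_i}$. A wrong candidate passes \textsc{Filter} only if $z_*$ is deleted. By Lemma~\ref{lem:filter}(i), this has probability at most $2\cdot10^5e^{-D_i-L}$. Summing over the candidates, the values of $L$ and the epochs, the probability of ever recommending a wrong item is at most $\sum_i10^9e^{-D_i}\le\delta/2$.

\textbf{Cost of an epoch.} The first search and its tests use $O(N_i)$ samples. For each $L$, the second search and its tests use
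\[
O\big(N_iL^{-4}\,(L^3\log(100L)+D_i)\big)
\]
samples. Since $L$ doubles and starts at no less than $D_i^{1/4}$, these terms sum to $O(N_i)$. So the first $i$ epochs always use $O(N_i)$ samples.

A design that covers $\cZ$ has $\|z-z'\|_w\le2$ for all pairs. Conversely, the design that defines $\rho$ covers $\cZ$ after multiplication by $\Dmin^{-2}$. Hence
\begin{equation}\label{eq:rho}
\rho/4\le\psi^*\le\rho/\Dmin^2 .
\end{equation}
By Lemma~\ref{lem:interp}, $N_1\le8\psi^*+2\log K$ is at most a constant times either bound in the theorem.

\textbf{Proof of \eqref{eq:mainU}.} Suppose that $x=N_i/\psi^*\ge1$. By \eqref{eq:rho}, $2^i\le x/\Dmin^2$, and so
\[
D_i\le C\log\frac{\log(16/\Dmin)}\delta+C\log\log(16x).
\]
Thus \eqref{eq:enough} holds whenever $N_i$ exceeds the right side of \eqref{eq:mainU}, taken with a suitable constant. Then also $N_i\ge D_i$, because $\psi^*\ge1$. By Lemma~\ref{lem:shrink}, any such epoch that is reached ends the algorithm with probability at least $1-\delta/4$. The first such epoch and the error bound together give the high-probability statement, and hence the $\delta$-PAC property. The probability of needing $j$ further epochs is at most $4^{-j}$, while their cost grows as $2^j$. This gives the bound in expectation.

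\textbf{Proof of \eqref{eq:mainPhi}.} Suppose that $x=N_i/\Phi\ge1$. Lemma~\ref{lem:interp} gives $\Phi\le K\psi^*$, so $2^i\le xK/\Dmin^2$ and $D_i\le C(\log(1/\delta)+\ell+\log\log(16x))$. The first value $L\ge\ell$ in the doubling sequence satisfies $L^4\le\max\{D_i,16\ell^4\}$. If $x\ge C(\log(1/\delta)+\ell^4)$ for a large enough $C$, then $L^4\le x$. This value of $L$ has $B\ge\Phi\ge\log K$, so the loop includes it. By Lemmas~\ref{lem:descend} and~\ref{lem:filter}(ii)(a), any such epoch that is reached ends the algorithm with probability at least $3/4$. The same geometric sum gives \eqref{eq:mainPhi}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The items are the leaves of a tree. The oracle measures all levels of the correct path at once, whereas a learner must discover them in order. Lower bounds for online set cover use a similar idea \cite{alon}.

\textbf{The instance.} Fix $m\ge5$ and let $n_t=2^{2^{2m-t}}$ for $1\le t\le m$. A leaf is a sequence $s\in\prod_t\{1,\dots,n_t\}$, and there is one coordinate for each nonempty prefix of a leaf. Since $\prod_{j\ge t}n_j\le n_t^2$, the number $K$ of leaves satisfies $\log\log(16K)\le2m$. Let $V\ge16\log n_1$ be a multiple of $64$, and put $a_t=\sqrt{\log(n_t)/V}$ and $\zeta=(72K)^{-1/2}$. Then $\sum_{j\ge t}a_j\le4a_t\le1$. Define
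\[
z_s=\sum_t\zeta^te_{s_{\le t}},\qquad
\theta^s=\sum_ta_te_{s_{\le t}},\qquad
x_{s,\sigma}=\sum_t\sum_{i\le n_t}\sigma_{t,i}\,e_{(s_{<t},i)},
\]
where $\sigma$ ranges over all choices of signs. These vectors form $\cZ$, $\Theta$ and $\cX$. The set $\cX$ spans the space, \eqref{eq:norm} holds, and $z_s$ is the unique best item under $\theta^s$.

\textbf{The oracle cost.} Under $\theta^s$, spread weight $18V$ uniformly over the vectors $x_{s,\sigma}$, and weight $V$ uniformly over all pairs of a leaf and a choice of signs. The resulting matrix is diagonal. Its entries are at least $18V$ on the coordinates $(s_{<t},i)$, and at least $V/K$ everywhere. If $s'$ first differs from $s$ at level $t$, then $\Delta(z_{s'})\ge\zeta^ta_t$ and
\[
\|z_s-z_{s'}\|_w^2\le\frac{2\zeta^{2t}}{18V}+\frac{4\zeta^{2t+2}K}{V}=\frac{\zeta^{2t}}{6V}.
\]
Each of these at most $n_t^2$ leaves contributes at most $n_t^{-3}$ to the sum that defines $U$. Hence $U\le19V$.

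\textbf{The learner's cost.} Let $s$ be uniform, let $\P$ be the resulting law, and put $h=V/64$. Label every measurement by a leaf that generates it. After the algorithm stops, let it continue with measurements labeled by its recommendation. Let $\cE_t$ be the event that at least $h$ of the first $th$ labels agree with $s$ in their first $t$ entries, and put $\cE_0=\emptyset$.

Fix $t\ge1$. Let $\mathbb Q$ be the law obtained when levels $t,\dots,m$ of $\theta^s$ are set to zero. Under $\mathbb Q$, the entry $s_t$ is independent of the labels, so $\mathbb Q(\cE_t)\le m/n_t$ by Markov's inequality. The mean of a measurement differs between $\P$ and $\mathbb Q$ only if its label agrees with $s$ in the first $t-1$ entries, and then by at most $4a_t$. Stop after $2h$ such measurements or at time $th$, whichever comes first. The stopped Gaussian likelihood ratio $\Lambda$ satisfies
\[
\E_{\mathbb Q}[\Lambda^2]\le\exp(2h\cdot16a_t^2)=n_t^{1/2}.
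\]
Outside $\cE_{t-1}$, fewer than $2h$ such measurements occur by time $th$. So $\cE_t\setminus\cE_{t-1}$ is determined by $s$ and the stopped history. The Cauchy--Schwarz inequality gives $\P(\cE_t\setminus\cE_{t-1})\le\sqrt m\,n_t^{-1/4}$. Summing over $t$, we get $\P(\cE_m)\le m^{3/2}n_m^{-1/4}\le1/4$.

If the algorithm stops correctly by time $(m-1)h$, then $\cE_m$ occurs. Therefore $\P(\tau\le(m-1)h)\le1/2$, and for some $s$,
\[
\E_{\theta^s}[\tau]\ge(m-1)V/128\ge U\log\log(16K)/C .
\]
This proves the theorem. \qed

\section{Proofs of Lemmas~\ref{lem:interp} and~\ref{lem:cover}}\label{app:interp}

Removing an item from $\cS$ cannot decrease the minimum in the definition of $\kappa_k$. So $\kappa_k$ is nonincreasing in $k$.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
(i) Put $k=\lceil n/100\rceil$. While at least $k$ suboptimal items of the set remain, some nonempty group $\cT'$ of them has $\psi(\cT')\le\kappa_k|\cT'|$. Remove it. Let $\cT$ be the union of the removed groups, together with $z_*$ if it belongs to the set. At most $k-1<n/100$ items are missed, and $\psi(\cT)\le n\kappa_k$ by subadditivity.

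(ii) Append a zero to the sequence. By monotonicity,
\[
\phi(n_j)\le8(n_j-n_{j+1})\kappa_{\lceil n_j/100\rceil}\le8\sum_{n_{j+1}<i\le n_j}\kappa_{\lceil i/100\rceil}.
\]
In the sum over $j$, each $\kappa_k$ occurs at most $100$ times.

(iii) Let $w$ attain $U$. Fewer than $m$ terms of its sum exceed $1/(2m)$. All other items satisfy $\Delta(z)^2\ge2\log(2m)\|z_*-z\|_w^2$, so they are covered by $w/(2\log(2m))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
By \eqref{eq:norm}, $(\theta^*)^\top A(w)\theta^*\le|w|$. The Cauchy--Schwarz inequality then gives $\Delta(z)^2\le|w|\,\|z_*-z\|_w^2$ for $w\ne0$. So every set that contains a suboptimal item has $\psi\ge1$. This yields $\psi^*\ge1$, $\kappa_k\ge1/k$ and $\Phi\ge\log K$. The same inequality gives $(K-1)e^{-U/2}\le1/2$, so $U\ge\log K$.

Next, cover the suboptimal items greedily. When $k$ remain, some group of $j\ge1$ of them costs at most $j\kappa_k\le\kappa_k+\dots+\kappa_{k-j+1}$. Adding these costs gives $\psi^*\le\Phi$.

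For the partition bound, fix $p>0$, and let $k(p)$ be the number of indices $k$ with $\kappa_k>p$. There is a set $\cS$ of $k(p)$ suboptimal items in which every nonempty subset $\cT$ has $\psi(\cT)>p|\cT|$. If $\cS\cap\cS_i$ is nonempty, then $\psi(\cS_i)/|\cS\cap\cS_i|>p$. Consequently
\[
k(p)\le\sum_i\#\{1\le j\le|\cS_i|:\ \psi(\cS_i)/j>p\}.
\]
Integrating over $p>0$ gives $\Phi\le\sum_i\sum_{j\le|\cS_i|}\psi(\cS_i)/j\le\sum_i\psi(\cS_i)\log(e|\cS_i|)$.

Multiplying a design that covers $\cZ$ by $2\log(2K)$ shows that $U\le2\psi^*\log(2K)$. Lemma~\ref{lem:cover}(iii) with $m=1$ gives $\psi^*\le U$. With $m=\lceil k/2\rceil$, its design covers at least half of any $k$ items, so $\kappa_k\le U/(k\log(2\lceil k/2\rceil))$. Summing over $k$ gives $\Phi\le CU\log\log(16K)$.
\end{proof}

\end{document}
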